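# EXACT AND SHARP LOWER PREDICTIVE BOUNDS UNDER UNKNOWN CENSORING HORIZONS VIA SIGNED CONFORMAL CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower predictive bound for a right-censored event time should cover in finite samples and converge to the true conditional quantile. When censoring depends on covariates in an unknown way, published conformal methods give up one of these properties. We obtain both by calibrating with a signed count, in which subjects censored shortly after a candidate bound offset those censored before it. The count is not monotone, but a leave-one-out argument controls its risk with no error term. In its simplest form, the method covers the whole population whenever the conditional censoring density is non-increasing. Censoring may depend arbitrarily on the covariates and on the event time, and nothing about it is estimated. Asymptotically, the method calibrates as if every subject had been followed to their censoring horizon, and no valid method can do more. The calibration error is of order $n^{-1/2}$ if censoring times are recorded and has the minimax order $n^{-1/3}$ otherwise, in any dimension. For recorded censoring times, we also determine which compact convex classes of continuous censoring laws allow both properties.

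## 1 INTRODUCTION

Predictions of time-to-event outcomes are often reported as a lower predictive bound (LPB), a time that a new subject outlives with probability at least $1-\alpha$. We call an LPB *valid* if this holds at every sample size, and *sharp* if it converges to the conditional $\alpha$-quantile. Censoring makes the two hard to combine, because a subject who leaves the study before the bound cannot confirm or refute it.

### 1.1 LITERATURE REVIEW

Split conformal prediction applied to the censored time is valid but conservative. Candès et al. (2023, Theorem 1) show that an LPB valid under all conditionally independent censoring must also cover the censored time. Some assumption on censoring is therefore necessary. Their weighted method is valid when the censoring law is known, or when censoring is independent of both covariates and outcome.

Later work estimates the censoring law (Gui et al., 2024; Davidov et al., 2025; Sesia and Svetnik, 2025; Farina et al., 2025; Si and Qiu, 2026). These guarantees are asymptotic or subtract an estimation error from the nominal level. For example, Mao (2026, Theorem 3) subtracts a sampling term and a product of two nuisance errors. All assume conditionally independent censoring.

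Our starting point is the DFT–cQRF paper (Anonymous), which estimates a covariate-dependent censoring horizon and calibrates on uncensored subjects. Its Theorems 1–3 assert sharpness, coverage conditional on the new subject being uncensored, and minimality among constant shifts. That coverage statement leaves out every censored subject. Moreover, the sharpness argument, at its equation (A6), uses the law of the event time where the law among uncensored subjects is needed. If event and censoring times are independent and uniform on $(0,1)$, the DFT–cQRF bound tends to $1-\sqrt{1-\alpha}$ instead of $\alpha$, even with an exact base learner. We use none of these theorems.

Several of our ingredients have precedents.

- The first-crossing rule below appears in Angelopoulos et al. (2024), with asymptotic control for non-monotone losses. Angelopoulos (2026) treats such losses with a stability term.
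- Counting in one region to correct a count in another is familiar from multiple testing (Storey, 2002; Barber and Candès, 2015).
- The horizon model is related to multiplicative censoring (Vardi, 1989), and the cube-root rate to monotone density estimation (Prakasa Rao, 1969).
- Our impossibility proofs use the resampling device of Barber (2020) and Müller et al. (2025).
- The weights in Theorem 5 are in the spirit of dual bounds (Ji et al., 2023) and alternating-series extrapolation (Efron and Thisted, 1976).

### 1.2 OUR CONTRIBUTIONS

Theorems 1–3 are numbered to match their DFT–cQRF counterparts.

- We prove exact risk control for non-monotone losses with three values (Proposition 1).
- We obtain a sharp LPB with unconditional finite-sample coverage under a one-sided condition on the shape of the censoring law in time (Theorems 1 and 2). Coverage needs no independent censoring, positivity, regularity in the covariates, or consistent estimator. To our knowledge, no published LPB is both valid and sharp when censoring depends on the covariates in an unknown and unrestricted way.
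- We prove optimality against all valid methods, and optimal rates (Theorems 3 and 4).
- We give a necessary and sufficient condition for a class of censoring laws to allow a valid and sharp LPB (Theorem 5).

## 2 METHODOLOGY AND ALGORITHM

**Preliminaries** A subject has covariates $X\in\mathbb R^p$, event time $T\in(0,\infty)$ and censoring time $C\in(0,\infty]$. Put $Y=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$. We consider two observation schemes, with $r$ indicating that a finite censoring time is seen.

- With *recorded censoring times*, as in DFT–cQRF, we observe $(X,Y,\delta,C)$, and $r=\mathbb 1\{C<\infty\}$.
- With *ordinary right censoring*, we observe $(X,Y,\delta)$, and $r=1-\delta$.

Let $F(t\mid x)=P(T\le t\mid X=x)$, with $\alpha$-quantile $Q_\alpha(x)$, where $0<\alpha<1$. Let $A(t\mid X,T)=P(C\le t\mid X,T)$. The $N$ i.i.d. subjects are split into a training set $\mathcal D_{\rm train}$ and calibration subjects $1,\dots,n$. Unindexed variables refer to an independent new subject.

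For a class $\mathcal C$ of censoring laws, let $\mathcal P(\mathcal C)$ contain all laws under which $T\perp C\mid X$ and the law of $C$ given $X$ lies in $\mathcal C$. A nonnegative, possibly randomized LPB $\tilde T$ is *$\mathcal C$-valid* if $P\{T\ge\tilde T(X)\}\ge1-\alpha$ throughout $\mathcal P(\mathcal C)$.

**Methodology** Counting every subject with $Y\le t$ as an early event overcounts those censored before $t$ who would have survived past it. We estimate their number from the subjects censored just after $t$.

Step 1 **Train a Base Quantile Model:** Fit any $\hat Q:\mathbb R^p\to(0,\infty)$ on $\mathcal D_{\rm train}$.

Step 2 **Choose a Clock:** A clock is a function $\hat A(\cdot\mid x):[0,\infty]\to[0,\infty]$ that is continuous, strictly increasing and zero at zero. The default is the *linear clock* $\hat A(t\mid x)=t$. A censoring distribution function fitted on $\mathcal D_{\rm train}$ may also be used. For $\epsilon\in(0,1]$, set
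$$v(t\mid x)=\max\{u\in[0,\infty]:\hat A(u\mid x)\le(1+\epsilon)\hat A(t\mid x)\}.$$

Step 3 **Compute Signed Scores:** For $\lambda\in[0,\infty]$, with $t=\lambda\hat Q(X_i)$, put
$$\ell_i(\lambda)=\mathbb 1\{Y_i\le t\}-\frac{r_i}{\epsilon}\,\mathbb 1\{Y_i>t,\ C_i\le v(t\mid X_i)\}.\tag{1}$$

Step 4 **Calibrate at the First Crossing:**
$$\hat\lambda=\inf\Big\{\lambda\ge0:1+\sum_{i=1}^n\ell_i(\lambda)>\alpha(n+1)\Big\}.\tag{2}$$

Step 5 **Construct the Bound:** Report $\hat T^\alpha(x)=\hat\lambda\hat Q(x)$.

---

**Algorithm 1** Signed Conformal Calibration

**Require:** data, level $\alpha$, window parameter $\epsilon$.

1. Obtain $\hat Q$ and $\hat A$ without using the calibration subjects.
2. Find the jump points of each path (1). There are at most two per subject.
3. Sort them and scan upward from zero to find (2), in $O(n\log n)$ time.
4. **Return** $\hat T^\alpha=\hat\lambda\hat Q$.

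---

## 3 THEORETICAL RESULTS

Conditions (R1)–(R4) and all proofs are in the appendices. We first give three general tools. A *path* is a right-continuous step function on $[0,\infty]$ with finitely many jumps, none at $\infty$, and $\ell(0-)=\ell(0)=0$. Write $\underline\ell(\lambda)=\min\{\ell(\lambda-),\ell(\lambda)\}$, and let $\inf\emptyset=\infty$.

**Proposition 1.** *Let $b,B>0$, and let $\ell_1,\dots,\ell_{n+1}$ be exchangeable paths with values in $\{-b,0,B\}$. Then*
$$\hat\lambda=\inf\Big\{\lambda\ge0:B+\sum_{i=1}^n\ell_i(\lambda)>\alpha(n+1)\Big\}\quad\text{satisfies}\quad E\,\underline\ell_{n+1}(\hat\lambda)\le\alpha.$$

The paths may oscillate arbitrarily, and the correction does not involve $b$. Large negative scores therefore cost nothing in validity.

**Proposition 2.** *Suppose also that, given $\mathcal D_{\rm train}$, the paths are i.i.d. with mean $R(\lambda)$ and total variation at most a constant $D\ge B$. Put*
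$$\xi(\lambda)=\frac{B+\sum_{i\le n}\ell_i(\lambda)}{n+1}-R(\lambda).$$
*Then $E(\sup_\lambda|\xi(\lambda)|\mid\mathcal D_{\rm train})\le4D/\sqrt n$. Suppose further that $D/\sqrt n\to0$, and that for all $0<\lambda_-<\lambda^\circ<\lambda_+$ there is $\eta>0$ such that*
$$P\Big\{\sup_{\lambda\le\lambda_-}R(\lambda)\le\alpha-\eta,\ \ R(\lambda_+)\ge\alpha+\eta\Big\}\to1.\tag{3}$$
*Then $\hat\lambda\xrightarrow{p}\lambda^\circ$.*

**Proposition 3.** *Suppose that, under $P$, $X$ has no atoms and there is an unobserved $Z$ such that $T\perp C\mid(X,Z)$ and the law of $C$ given $(X,Z)$ lies in $\mathcal C$. Then every $\mathcal C$-valid LPB has coverage at least $1-\alpha$ under $P$.*

The theorems use two conditions on censoring.

**(W) One-sided shape.** Almost surely, $t\mapsto A(t\mid X,T)/\hat A(t\mid X)$ is non-increasing on $(0,\infty)$.

**(H) Unknown horizon.** $C=\Theta V$, where $V$ is uniform on $(0,1)$ and independent of $(X,T,\Theta)$. The horizon $\Theta\in(0,\infty]$ may depend on $(X,T)$ in any way. We write $T^\circ=\min(T,\Theta)$.

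By Khinchine's representation (Feller, 1971, Section V.9), (H) holds on a suitable probability space whenever $C$ has a non-increasing density given $(X,T)$. It implies (W) for the linear clock.

**Theorem 1.** *Let $n\to\infty$, $\epsilon\to0$ and $n\epsilon^2\to\infty$.*

*(a) With a fitted clock, Conditions (R1)–(R3) imply $\hat\lambda\xrightarrow{p}1$, and hence $\hat T^\alpha(X)\xrightarrow{p}Q_\alpha(X)$.*

*(b) Use the linear clock and assume (H). Let $\hat Q(X)\xrightarrow{p}L(X)$ for a fixed positive finite function $L$. Suppose the distribution function $F^\circ$ of $T^\circ/L(X)$ is below $\alpha$ on $(0,\lambda^\circ)$ and above $\alpha$ on $(\lambda^\circ,\infty)$. Then $\hat\lambda\xrightarrow{p}\lambda^\circ$. In particular, $\hat\lambda\xrightarrow{p}1$ if (R1) and (R2) hold and $\Theta>Q_\alpha(X)$ almost surely.*

*Remark 1.* Part (a) gives the sharpness sought in DFT–cQRF, with no parametric form for the censoring law. Part (b) gives it without estimating that law or its horizon.

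**Theorem 2.** *Fix any $n$, $\hat Q$, $\hat A$ and $\epsilon$, and condition on $\mathcal D_{\rm train}$. Write $\hat T=\hat T^\alpha(X)$.*

*(a) $\hat T$ is non-decreasing in $\alpha$. It is never smaller than the split conformal bound with scores $Y_i/\hat Q(X_i)$.*

*(b) For every law of $(X,T,C)$,*
$$P(T<\hat T)\le\alpha+E\Big[\mathbb 1\{T\ge\hat T\}\Big(\frac r\epsilon\mathbb 1\{\hat T\le C\le v(\hat T\mid X)\}-\mathbb 1\{C<\hat T\}\Big)\Big].\tag{4}$$
*Under (W) the last term is nonpositive, so that*
$$P\{T\ge\hat T^\alpha(X)\}\ge1-\alpha.$$

*Remark 2.* The linear clock covers uniform censoring with any horizon and exponential censoring with any rate. The clock $t^\kappa$ covers Weibull, gamma and log-logistic laws with shape at most $\kappa$. Mixtures are allowed, and all parameters may depend on $X$, $T$ and unobserved variables. More generally, (W) holds if $A=\min(1,\theta\hat A)$ on $(0,\infty)$ for an arbitrary subject-specific factor $\theta$. Thus a working model can be wrong by an unbounded factor without any loss of coverage.

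Let $\mathcal U$ be the class of uniform laws on $(0,\theta)$ with $0<\theta\le\infty$, where $\theta=\infty$ means no censoring.

**Theorem 3.** *Assume (H), and let $X$ have no atoms. Under either observation scheme:*

*(a) Every $\mathcal U$-valid LPB satisfies $P\{T^\circ\ge\tilde T(X)\}\ge1-\alpha$.*

*(b) With $L$ and $\lambda^\circ$ as in Theorem 1(b), if $\mathcal U$-valid LPBs converge in probability to $\lambda L(X)$, then $\lambda\le\lambda^\circ$.*

*Remark 3.* The competitor need only be valid under independent uniform censoring. Any positive finite limit of such a competitor can serve as $L$. If its quantile $\lambda^\circ$ is unique as in Theorem 1(b), then $\lambda^\circ\ge1$, so signed calibration matches or raises that limit. Without assumptions one must cover $\min(T,C)$. Under (H), the exact target is $\min(T,\Theta)$.

For rates, define the base learner's error up to scale, and the error of the bound:
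$$d=\inf_{c>0}\sup_x\Big|\log\frac{c\hat Q(x)}{Q_\alpha(x)}\Big|,\qquad \mathcal E=E\Big[1\wedge\sup_x\Big|\log\frac{\hat T^\alpha(x)}{Q_\alpha(x)}\Big|\ \Big|\ \mathcal D_{\rm train}\Big].$$

**Theorem 4.**

*(a) Use the linear clock. Assume (H), Condition (R4) with constants $c_0,\rho$, and $d\le\rho$. There is $K=K(c_0,\rho)$ such that:*

- *if $\epsilon=n^{-1/3}$, then $\mathcal E\le2d+Kn^{-1/3}$;*
- *if censoring times are recorded and $\log(1+\epsilon)\le\rho$, then $\mathcal E\le2d+K/(\epsilon\sqrt n)$.*

*In (b) and (c), censoring is ordinary, $N$ is large, and the positive constants depend only on $\alpha$.*

*(b) For every estimator $\tilde T$, some law satisfying (H) and (R4), with $(T,\Theta)$ independent of $X$, has*
$$E[1\wedge|\log\{\tilde T(X)/Q_\alpha\}|]\ge cN^{-1/3}.$$

*(c) Let $X$ have no atoms, $T\sim{\rm Unif}(0,1)$ and $C\sim{\rm Unif}(0,2)$, all independent. Every $\mathcal U$-valid LPB satisfies*
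$$E\{Q_\alpha-\tilde T(X)\}_+\ge c(N\log N)^{-1/3}.$$

*Remark 4.* In (b), a constant base learner has $d=0$, so the cube-root rate is minimax when $n\asymp N$. Part (c) shows that, up to a logarithm, validity forces this error even at one fixed law. Recording censoring times restores the rate of uncensored quantile estimation.

Finally, we consider other classes $\mathcal C$. We identify their members with survivor functions $G(t)=P(C>t)$, assumed continuous on $[0,\infty)$. Say that $\mathcal C$ has *proportional tails* if $G_1=cG_2$ on $[t,\infty)$ for some $G_1,G_2\in\mathcal C$, $t>0$ and $c\in(0,1)$ with $G_2(t)>0$.

**Theorem 5.** *Let censoring times be recorded.*

*(a) If $\mathcal C$ is convex and has proportional tails, there is a law in $\mathcal P(\mathcal C)$ satisfying (R1) at which no $\mathcal C$-valid LPBs are sharp.*

*(b) Let $\mathcal C$ be convex, weakly compact and without proportional tails. Alternatively, let it consist of all completely monotone laws $G(t)=\int_{[0,\infty)}e^{-\theta t}\pi(d\theta)$. There is a randomized calibration rule such that, whenever the law of $C$ given $(X,T)$ lies in $\mathcal C$, the bound $\hat\lambda\hat Q$ has coverage at least $1-\alpha$ for every $n$. Under (R1) and (R2), also $\hat\lambda\xrightarrow{p}1$.*

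*(c) Let $(M_j)_{j\ge0}$ be positive and log-convex, with $M_0=1$. Let $\mathcal C$ contain all smooth survivor functions with $\sup_t|G^{(j)}(t)|\le M_j$ for every $j\ge1$. Then (b) applies if $\sum_jM_j/M_{j+1}=\infty$, and (a) applies otherwise.*

*Remark 5.* For compact convex classes, proportional tails are the only obstruction. The analytic bounds $M_j=j!$ allow a valid and sharp LPB, while the bounds $M_j=(j!)^s$ do not, for any $s>1$.

## 4 EXAMPLES

The following are population calculations with $\alpha=0.1$ and no covariate effect.

**Exponential censoring.** Let $T\sim{\rm Exp}(1)$ and $C\sim{\rm Exp}(\beta)$ be independent, an example used by Candès et al. (2023). Calibration on $Y$ and calibration on uncensored subjects both tend to $-\log(0.9)/(1+\beta)$. Here (H) holds with a gamma horizon of shape 2 and rate $\beta$. The linear-clock limit therefore solves $(1+\beta t)e^{-(1+\beta)t}=0.9$.

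| Censoring rate | Calibration on $Y$ or on uncensored subjects | Linear clock | Theorem 5(b), equal to $Q_\alpha$ |
|---|---|---|---|
| 50% | 0.0527 | 0.1006 | 0.1054 |
| 75% | 0.0263 | 0.0803 | 0.1054 |
| 90% | 0.0105 | 0.0437 | 0.1054 |

**Dependent censoring.** In an unobserved fifth of the population, let $T$ and $C$ be independent and uniform on $(0,1)$. Let the other subjects be uncensored, with $T$ uniform on $(1,2)$. On $(0,1)$, the Kaplan–Meier estimator tends to $\{0.8+0.2(1-t)^2\}^{1/2}$. Its 0.1-quantile is 0.776, which has coverage 0.845. Our linear-clock bound has coverage at least 0.9 for every $n$ and tends to the true quantile, 0.5.

## 5 LIMITATIONS AND FUTURE WORK

Condition (W) is an assumption, and a fitted clock need not satisfy it. In that case only (4) applies. Its remainder tends to zero under (R3), but can be large for a poor clock. The method is not doubly robust. The impossibility results concern validity over all covariate distributions. Theorem 4(c) leaves a logarithmic gap, and Theorem 5 gives no rates and does not treat ordinary right censoring. We have not evaluated the method on data.

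## 6 ETHICS STATEMENT

No personal data were used. The coverage guarantee is a population average and should not be reported as a guarantee for an individual.

## 7 REPRODUCIBILITY STATEMENT

All proofs follow below. The numbers in Section 4 come from the formulas given there.

# APPENDICES: TECHNICAL DETAILS

## A REGULARITY CONDITIONS

None of these conditions is needed for finite-sample coverage.

(R1) **Target quantile.** For almost every $x$, $F(\cdot\mid x)$ is continuous, and is strictly increasing near $Q_\alpha(x)$. Also $A(Q_\alpha(X)\mid X,T)<1$ almost surely.

(R2) **Base learner.** $\hat Q(X)\xrightarrow{p}Q_\alpha(X)$.

(R3) **Fitted clock.**

- $T\perp C\mid X$, and $C$ is finite with a continuous conditional distribution function $A(\cdot\mid x)$.
- $\hat A(\infty\mid x)=1$, and $e(x)=\sup_t|\hat A(t\mid x)-A(t\mid x)|$ satisfies $Ee(X)=o(\epsilon)$.
- Under ordinary right censoring, $A(\cdot\mid x)$ is strictly increasing near $Q_\alpha(x)$.

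If $Ee(X)\to0$, the rate requirement holds whenever $\epsilon$ decreases slowly enough.

(R4) **Margins.** For constants $c_0,\rho>0$, $\Theta\ge e^{3\rho}Q_\alpha(X)$ almost surely. Given $X$, the variable $\log\{T/Q_\alpha(X)\}$ has a density, which is at least $c_0$ on $[-3\rho,3\rho]$.

## B PROOFS OF PROPOSITIONS

***Proof of Proposition 1.*** Put $a=\alpha(n+1)-B$. If $a<0$, then $\hat\lambda=0$ and the claim holds. Otherwise define
$$\Sigma=\sum_{i=1}^{n+1}\ell_i,\qquad\sigma=\inf\{\lambda:\Sigma(\lambda)>a\},\qquad\sigma_i=\inf\{\lambda:\Sigma(\lambda)-\ell_i(\lambda)>a\}.$$
Each finite infimum is attained, and $\sigma_{n+1}=\hat\lambda$. We use two facts.

1. If $\sigma_i<\sigma$, then $\Sigma(\sigma_i)\le a<\Sigma(\sigma_i)-\ell_i(\sigma_i)$. Hence $\ell_i(\sigma_i)$ is negative and equals the smallest value, $-b$.
2. If $\sigma_i>\sigma$, then $\Sigma(\sigma)-\ell_i(\sigma)\le a<\Sigma(\sigma)$. Hence $\ell_i(\sigma)$ is positive and equals the largest value, $B$. Also $\Sigma(\sigma)\le a+B$.

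Together they give $\ell_i(\sigma_i)\le\ell_i(\sigma)$ for every $i$. If some $\sigma_j$ exceeds $\sigma$, it follows that
$$\sum_i\underline\ell_i(\sigma_i)\le\Sigma(\sigma)\le a+B.$$
If none does, then $\underline\ell_i(\sigma_i)\le\ell_i(\sigma-)$ for every $i$. This holds by fact 1 when $\sigma_i<\sigma$, and by definition when $\sigma_i=\sigma$. The sum is then at most $\Sigma(\sigma-)\le a$.

In both cases $\sum_i\underline\ell_i(\sigma_i)\le\alpha(n+1)$. By exchangeability, the $n+1$ terms have the same expectation. $\square$

***Proof of Proposition 2.*** Each path is the difference of two non-decreasing paths with values in $[0,D]$. Such a path $m$ satisfies
$$m(\lambda)=\int_0^D\mathbb 1\{\zeta_s\le\lambda\}\,ds\quad(\lambda<\infty),\qquad\zeta_s=\inf\{\lambda:m(\lambda)\ge s\}.$$
The uniform error of an empirical distribution function exceeds $u$ with probability at most $2e^{-2nu^2}$ (Massart, 1990). Its mean is therefore at most $\sqrt{\pi/(2n)}$. Integrating over $s$ gives
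$$E(\sup|\xi|\mid\mathcal D_{\rm train})\le2D\sqrt{\frac{\pi}{2n}}+\frac{2D}{n+1}\le\frac{4D}{\sqrt n}.$$
If $\sup|\xi|<\eta$ and the event in (3) holds, then $\lambda_-\le\hat\lambda\le\lambda_+$. $\square$

***Proof of Proposition 3.*** Draw a pool of $M$ independent copies $(X_j,Z_j)$. The $X_j$ are almost surely distinct. Given the pool, define $P^*$ by choosing $j$ uniformly, setting $X=X_j$, and drawing $(T,C)$ from its law given $(X_j,Z_j)$. Since $X$ determines $j$, we have $P^*\in\mathcal P(\mathcal C)$.

Draw $N+1$ subjects from $P^*$. The miscoverage probability is at most $\alpha$, and remains so after averaging over the pool. Conditional only on the chosen indices being distinct, the subjects are i.i.d. from $P$. Hence
$$P\{T<\tilde T(X)\}\cdot\Pr(\text{distinct indices})\le\alpha.$$
Let $M\to\infty$. $\square$

## C PROOFS OF THEOREMS

The scores (1) are paths with $B=1$, $b=1/\epsilon$ and total variation at most $D=3/\epsilon$. We first compute their mean under (H).

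**Lemma 1.** *Assume (H), use the linear clock, and condition on $\mathcal D_{\rm train}$. For $t=\lambda\hat Q(X)\in(0,\infty)$,*
$$\mathbb 1\{T^\circ\le t\}\le E\{\ell(\lambda)\mid X,T,\Theta\}\le\mathbb 1\{T^\circ<(1+\epsilon)t\}.$$
*With recorded censoring times, the first inequality is an equality whenever $\Theta\ge(1+\epsilon)t$.*

*Proof.* Since $Y\le T^\circ$, the score is 1 if $T^\circ\le t$. If $T^\circ>t$, the first term of (1) has conditional mean $t/\Theta$. The negative score has probability at most $\epsilon t/\Theta$.

This probability equals $\epsilon t/\Theta$ if $T^\circ\ge(1+\epsilon)t$, because a censoring time in the window is then almost surely observed. With recorded censoring times, $\Theta\ge(1+\epsilon)t$ suffices. In all cases $\ell\le1$. $\square$

***Proof of Theorem 1.*** Since $D/\sqrt n\to0$, it suffices to verify (3).

(a) Suppress $X$, and write $t=\lambda\hat Q(X)$ and $v=v(t\mid X)$. Put
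$$\Gamma=A(t)-\epsilon^{-1}\{A(v)-A(t)\}.$$
Replacing $A$ by $\hat A$ changes $\Gamma$ by at most $3e(X)/\epsilon$. The resulting quantity lies in $[0,1]$, and is zero if $(1+\epsilon)\hat A(t)\le1$.

Given $(X,T)$, the mean score is 1 if $T\le t$, and at least $\Gamma$ otherwise. It equals $\Gamma$ if $T>u$, where $u=t$ for recorded censoring times and $u=v$ for ordinary censoring. Therefore
$$F(t)-\frac{3e(X)}\epsilon\le E\{\ell(\lambda)\mid X,\mathcal D_{\rm train}\}\le F(u)+\frac{3e(X)}\epsilon+\mathbb 1\{(1+\epsilon)\hat A(t)>1\}.\tag{5}$$
For $\lambda_+>1$, the left side gives $R(\lambda_+)\ge EF(\lambda_+Q_\alpha(X)\mid X)-o_p(1)$. This expectation exceeds $\alpha$ by (R1).

The right side of (5) is non-decreasing in $\lambda$, so evaluate it at $\lambda_-<1$. There $(1+\epsilon)\hat A(t)$ tends in probability to $A(\lambda_-Q_\alpha)<1$. Hence the indicator vanishes in probability.

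Next define $q(X)<Q_\alpha(X)$. For recorded censoring times, take $q=(1+\lambda_-)Q_\alpha/2$. Otherwise, let $q$ be the first time at which $A$ reaches the midpoint of $A(\lambda_-Q_\alpha)$ and $A(Q_\alpha)$. These two values differ by (R3). In both cases $P\{u\le q(X)\}\to1$, so
$$\sup_{\lambda\le\lambda_-}R(\lambda)\le EF(q(X)\mid X)+o_p(1).$$
This expectation is below $\alpha$ by (R1).

(b) Choose $\lambda_-<\lambda'<\lambda^\circ<\lambda''<\lambda_+$. Lemma 1 and the convergence of $\hat Q$ give
$$\sup_{\lambda\le\lambda_-}R(\lambda)\le F^\circ(\lambda')+o_p(1),\qquad R(\lambda_+)\ge F^\circ(\lambda'')-o_p(1),$$
which proves (3).

Now let $L=Q_\alpha$ and $\Theta>Q_\alpha(X)$. Then $F^\circ(\lambda)\ge P\{T\le\lambda Q_\alpha(X)\}$, with equality for $\lambda\le1$. Condition (R1) gives $\lambda^\circ=1$. $\square$

***Proof of Theorem 2.*** (a) Raising $\alpha$ can only delay the crossing in (2). Deleting the negative terms in (1) can only advance it, and gives split conformal prediction.

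(b) With $t=\lambda\hat Q(X)$, the path of the new subject satisfies
$$\underline\ell(\lambda)\ge\mathbb 1\{Y<t\}-\frac r\epsilon\mathbb 1\{T\ge t\}\mathbb 1\{t\le C\le v(t\mid X)\}.$$
Also $\mathbb 1\{Y<t\}=\mathbb 1\{T<t\}+\mathbb 1\{T\ge t\}\mathbb 1\{C<t\}$. Put $\lambda=\hat\lambda$ and apply Proposition 1 to obtain (4).

Now assume (W), and condition on the sample and on $(X,T)$. This fixes $t=\hat T$, which is finite because every path eventually equals 1. If $t=0$, the last term of (4) is zero.

Suppose $t>0$. Since $\hat A$ is continuous, (W) rules out jumps of $A$ on $(0,\infty)$. For every finite $u\in[t,v(t\mid X)]$,
$$A(u)\le A(t)\frac{\hat A(u)}{\hat A(t)}\le(1+\epsilon)A(t).$$
As $r=0$ when $C=\infty$, the conditional mean of $r\mathbb 1\{t\le C\le v(t\mid X)\}$ is at most $\epsilon A(t)$. The conditional mean of $\mathbb 1\{C<t\}$ is $A(t)$. So the last term of (4) is nonpositive. $\square$

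***Proof of Theorem 3.*** (a) Replacing $T$ by $T^\circ$ leaves $(X,Y,\delta,C)$ unchanged almost surely. Apply Proposition 3 to $(X,T^\circ,C)$ with $Z=(T^\circ,\Theta)$. Given $(X,Z)$, the event time is constant and the law of $C$ lies in $\mathcal U$.

(b) If $\lambda>\lambda'>\lambda^\circ$, then $\liminf P\{T^\circ<\tilde T(X)\}\ge F^\circ(\lambda')>\alpha$, contrary to (a). $\square$

***Proof of Theorem 4.*** Constants $K$ may change from line to line.

**Step 1: The mean path.** Condition on $\mathcal D_{\rm train}$. Rescaling $\hat Q$ does not change $\hat T^\alpha$, so assume that $c=1$ attains $d$. Let $\Phi$ be the distribution function of $\log\{T/\hat Q(X)\}$. By (R4), it has density at least $c_0$ on $[-2\rho,2\rho]$, and $\Phi(s_0)=\alpha$ for some $|s_0|\le d$. Hence
$$|\Phi(s)-\alpha|\ge c_0(|s-s_0|\wedge\rho).\tag{6}$$

Put $\eta=\log(1+\epsilon)$. We may assume $\eta\le\rho$, since the remaining values of $n$ are absorbed into $K$. We have $\log\{\Theta/\hat Q(X)\}\ge2\rho$, so Lemma 1 gives
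$$R(e^s)\ge\Phi(s)\ \text{ for all }s,\qquad R(e^s)\le\Phi(s+\eta)\ \text{ for }s\le s_0.\tag{7}$$
With recorded censoring times, $R(e^s)=\Phi(s)$ for $s\le s_0$.

Let $\hat s=\log\hat\lambda$ and $S=|\hat s-s_0|$. Then $\mathcal E\le2d+E(1\wedge S)$. Moreover, $R+\xi>\alpha$ at $\hat\lambda$, and $R+\xi\le\alpha$ before it. With recorded censoring times, (6) therefore gives $c_0(S\wedge\rho)\le\sup|\xi|$. Proposition 2 proves the second bound in (a).

**Step 2: Local fluctuations.** Let $\epsilon=n^{-1/3}$. We use the following consequence of van der Vaart and Wellner (1996, Theorem 2.14.1). For a measurable class of sets of bounded VC dimension, all contained in an event of probability $\pi$,
$$E\sup|\mathbb P_n-P|^4\le Kn^{-2}(\pi^2+\pi/n).$$

The events with score 1 are nested in $\lambda$. Those with negative score are intersections of members of two nested families. Both classes have bounded VC dimension.

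For $\log\lambda\in[s,s+\eta]$, a negative score requires $s<\log\{C/\hat Q(X)\}\le s+2\eta$. This has probability at most $2\eta$, because $\log V$ has density at most 1. So, for any interval $J$ of length $\eta$,
$$E\sup_{s\in J}|\xi(e^s)|^4\le\frac K{(n\epsilon)^2}=K\epsilon^4,\qquad E\sup_\lambda|\xi(\lambda)|^4\le\frac K{(n\epsilon^2)^2}=K\epsilon^2.$$

Suppose $j\eta<S\le(j+1)\eta$, where $j\ge2$ and $(j-1)\eta\le\rho$. By (6) and (7), $|\xi(e^s)|\ge c_0(j-1)\eta$ for some $s$ with $j\eta\le|s-s_0|\le(j+1)\eta$. Since $\eta\ge\epsilon/2$, this has probability at most $K(j-1)^{-4}$.

Likewise, $S>\rho+\eta$ forces $\sup|\xi|\ge c_0\rho$, which has probability at most $K\epsilon^2$. Thus
$$E(1\wedge S)\le2\eta+K\eta\sum_{j\ge2}\frac{j+1}{(j-1)^4}+K\epsilon^2\le K\epsilon.$$
This completes (a).

**Step 3: A nearby law.** Let $P_0$ be the law in (c), whose quantile is $\alpha$. For $0<u\le\min(\alpha,1-\alpha)/2$, put $\psi(t)=(u-|t-\alpha|)_+/8$. Under $P_1$, keep $X$ independent and give $T$ the distribution function
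$$F_1(t)=t\{1+\psi(t)\},\qquad0\le t\le1.$$
Its density $f_1=1+\psi+t\psi'$ lies in $[7/8,5/4]$. Set $C=\Theta V$ with
$$\Theta=\frac{f_1(T)}{1/2+\psi'(T)}\ge\frac75.$$

The subdensities of $Y$ on $(0,1)$ are
$$\delta=0:\quad\int_t^1\{\tfrac12+\psi'(s)\}\,ds=\frac{1-t}2-\psi(t),$$
$$\delta=1:\quad f_1(t)-t\{\tfrac12+\psi'(t)\}=1-\frac t2+\psi(t).$$
Those of $P_0$ are obtained by setting $\psi=0$. The likelihood ratio of one observation is therefore $1+\Delta$, with
$$E_0\Delta=0,\qquad|\Delta|\le Ku,\qquad E_0\Delta^2\le Ku^3.$$

Direct substitution gives $F_1(\alpha/2)<\alpha\le F_1(\alpha-\alpha u/32)$. So the two log-quantiles differ by at least $u/32$. Both laws satisfy (R4) with constants depending only on $\alpha$.

**Step 4: Lower bounds.** Let $\Lambda$ be the likelihood ratio of the whole sample. For (b), take $u=N^{-1/3}$. The Kullback–Leibler divergence is at most $\log E_0\Lambda^2\le K$. The two errors of any test then sum to at least $e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6). Applying this to the test that selects the nearer log-quantile proves (b).

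For (c), take $u=(N\log N)^{-1/3}$ and $\zeta=\{\alpha-\tilde T(X)\}_+\in[0,1]$. Theorem 3(a) applies to $P_1$, under which $T^\circ=T$. Since $F_1$ is non-decreasing and 2-Lipschitz,
$$\alpha\ge E_1F_1\{\tilde T(X)\}\ge\alpha+\alpha u/8-2E_1\zeta.$$

Let $q=\log N$. For large $N$ we have $q|\Delta|\le1$, so
$$E_0(1+\Delta)^q\le E_0e^{q\Delta}\le1+q^2E_0\Delta^2.$$
Hence $(E_0\Lambda^q)^{1/q}\le e^{KNqu^3}=e^K$. Hölder's inequality gives
$$\alpha u/16\le E_0(\zeta\Lambda)\le e^K(E_0\zeta)^{1-1/q}.$$
As $u^{1/(q-1)}$ is bounded away from zero, $E_0\zeta\ge cu$. $\square$

***Proof of Theorem 5.*** (a) Let $G_1=cG_2$ on $[t_0,\infty)$, and choose $t_1>t_0$ with $G_2(t_1)>0$. Let $F_1$ and $F_2$ be the uniform laws on the left and right halves of $(t_0,t_1)$. Take $X$ atomless and independent of $(T,C)$. Using the same symbols for laws and their distribution or survivor functions, consider
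$$P=\frac{cF_1+F_2}{1+c}\otimes\frac{G_1+G_2}2,\qquad P'=\tfrac12F_1\otimes G_1+\tfrac12F_2\otimes G_2.$$
The law $P$ belongs to $\mathcal P(\mathcal C)$ and satisfies (R1).

The two laws agree on $\{C>t_0\}$. On $\{C\le t_0\}$, the event time is hidden and the laws of $C$ agree. So the observed data have the same law under both. However, on $(t_0,t_1)$,
$$P'(T\le t)-P(T\le t)=\Big(\frac12-\frac c{1+c}\Big)\{F_1(t)-F_2(t)\}>0.$$
LPBs that are sharp at $P$ thus have limiting miscoverage above $\alpha$ under $P'$. This contradicts Proposition 3, with $Z$ the mixture label.

(b) **Step 1: Weights.** For $k\ge2$ and $t>0$, we construct bounded functions $w_{k,t}$ such that $\gamma_{k,t}(G)=E_G[\mathbb 1\{C>t\}w_{k,t}(C)]$ satisfies, for every $G\in\mathcal C$,
$$0\le\gamma_{k,t}(G)\le1,\qquad\lim_{k\to\infty}\inf_{0<t\le u}\gamma_{k,t}(G)=1\ \text{ whenever }G(u)>0.\tag{8}$$

In the completely monotone case, take
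$$w_{k,t}(c)=\sum_{j=1}^k(-1)^{j+1}\binom kj\mathbb 1\{c>jt\}.$$
Then $\gamma_{k,t}(G)=1-\int(1-e^{-\theta t})^k\pi(d\theta)$, and (8) follows by dominated convergence.

In the compact case, set $w_{k,t}=0$ if all members vanish at $t$. Otherwise no member vanishes at $t$, since averaging one that does with one that does not would give proportional tails. Let $\mu_G$ be the restriction of the law $G$ to $[t,\infty]$. It depends continuously on $G\in\mathcal C$, because there is no atom at $t$. The sets
$$\mathcal K_0=\{c\mu_G:0\le c\le1,\ G\in\mathcal C\},\qquad\mathcal K_1=\{(1-1/k)^{-1}\mu_G:G\in\mathcal C\}$$
are therefore convex and weak-star compact. They are disjoint, as $\mathcal C$ has no proportional tails.

The Hahn–Banach theorem gives a continuous $w$ on $[t,\infty]$ with $\sup_{\mathcal K_0}\int w\,d\mu<\inf_{\mathcal K_1}\int w\,d\mu$. Since $0\in\mathcal K_0$, the infimum is positive, and we scale it to 1. With $w_{k,t}=w$, we get $1-1/k\le\gamma_{k,t}\le1$ on $\mathcal C$.

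**Step 2: Paths.** Give each subject independent uniform variables $U,U'$ on $(0,1)$. Put $j=\lfloor k\lambda\hat Q(X)+U\rfloor$ and $t=(j+1)/k$, so that $\lambda\hat Q(X)<t\le\lambda\hat Q(X)+2/k$. Define
$$m(\lambda)=\begin{cases}\mathbb 1\{Y\le\lambda\hat Q(X)\},&j=0,\\1-\mathbb 1\{Y>t\}w_{k,t}(C),&1\le j<k^2,\\1,&j\ge k^2.\end{cases}$$
Only finitely many weights occur, so $|m|\le B_k$ for a constant $B_k\ge1$. Apply the rule of Proposition 1, with $b=B=B_k$, to
$$\ell(\lambda)=B_k\,{\rm sign}\{m(\lambda)\}\,\mathbb 1\{|m(\lambda)|>B_kU'\}.$$
This is a three-valued path whose mean over $U'$ is $m(\lambda)$. Its total variation is at most $2B_k(k^2+1)$.

**Step 3: Coverage.** Fix $\lambda\in(0,\infty)$. Almost surely, $j$ is constant near $\lambda$. Condition on $(X,T,U)$ and $\mathcal D_{\rm train}$.

- If $j=0$, the mean of $\underline\ell(\lambda)$ is the conditional probability that $Y<\lambda\hat Q(X)$.
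- If $1\le j<k^2$, it is $1-\mathbb 1\{T>t\}\gamma_{k,t}(G_{X,T})$, where $G_{X,T}$ is the conditional censoring law.
- If $j\ge k^2$, it is 1.

Each value is at least $\mathbb 1\{T<\lambda\hat Q(X)\}$. The same holds at $\lambda=0$ and $\lambda=\infty$. Since $\hat\lambda$ is independent of the new subject, Proposition 1 gives $P\{T<\hat\lambda\hat Q(X)\}\le\alpha$.

**Step 4: Sharpness.** Let $k\to\infty$ so slowly that $B_kk^2/\sqrt n\to0$. We have $R(\lambda_+)\ge P\{T<\lambda_+\hat Q(X)\mid\mathcal D_{\rm train}\}$. For $\lambda_+>1$, this converges in probability to a number above $\alpha$.

For $\lambda_-<1$, put $q=(1+\lambda_-)Q_\alpha/2$. With probability tending to one, $\lambda_-\hat Q(X)+2/k\le q(X)<k$. The conditional means of $m$ lie in $[0,1]$, and $j=0$ implies $\lambda\hat Q(X)<1/k$. Hence
$$\sup_{\lambda\le\lambda_-}R(\lambda)\le P\{T\le q(X)\}+E\max_t\{1-\gamma_{k,t}(G_{X,T})\}+P(Y\le1/k)+o_p(1).$$
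Here the maximum is over grid points $t\le q(X)$, and is zero if there are none. The first term is below $\alpha$ by (R1). The second tends to zero by (R1), (8) and dominated convergence. The third tends to zero because $Y>0$. Proposition 2 gives $\hat\lambda\xrightarrow{p}1$.

(c) The class is convex, and it is compact by the Arzelà–Ascoli theorem.

Suppose the series diverges. By the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8), a smooth function on an interval with $|f^{(j)}|\le2M_j$ for all $j$ is identically zero if it vanishes on a subinterval. Apply this to $G_1-cG_2$ and evaluate at zero. It gives $c=1$, so there are no proportional tails.

Suppose the series converges. The sequence $a_j=2M_j/M_{j+1}$ is positive, non-increasing and summable. By Hörmander (1983, Theorem 1.3.5), there is a smooth probability density $g$, supported in $[0,\sum_ja_j]$, with
$$|g^{(j)}|\le\frac{2^j}{a_0\cdots a_j}=\frac{M_{j+1}}2.$$
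Then $G_1(t)=\frac12+\frac12\int_t^\infty g$ and $G_2\equiv1$ belong to $\mathcal C$ and have proportional tails. $\square$
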